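# A SHORT PROOF OF CONVERGENCE RATES FOR REGULARIZED MIXED VARIATIONAL INEQUALITIES WITH INVERSE-STRONGLY MONOTONE PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Thuy's convergence rate theorem for the Tikhonov regularization of mixed variational inequalities in Banach spaces. As in that theorem, the duality mapping is uniformly monotone of order $s\ge2$, and the perturbed operators satisfy inverse-strong monotonicity, a tangential cone condition and a source condition, all uniformly. For noise level $\rho$ and parameter $\alpha\sim\rho^\eta$, $0<\eta<1$, the proof raises the exponent of the rate from $\min\{1-\eta,\eta/2\}/s$ to $\min\{1-\eta,\eta\}/s$. Finite-dimensional approximations are also covered. Examples show that the new exponent is optimal for these hypotheses and this choice of $\alpha$.

*Mathematics Subject Classification:* 47J20, 47J06, 47H05.

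*Keywords:* Mixed variational inequality, inverse-strongly monotone operator, source condition, Tikhonov regularization.

## 1. Introduction

Mixed variational inequalities give a common form to monotone equations, constrained equilibrium problems and nonsmooth convex minimization. Let $X$ be a real reflexive Banach space with strictly convex dual $X^*$. Both norms are written $\|\cdot\|$, and $\langle\cdot,\cdot\rangle$ is the duality pairing. Given a monotone hemi-continuous operator $A:X\to X^*$, a convex lower semicontinuous functional $\varphi$ and $f\in X^*$, one seeks $x_0\in X$ with

$$\langle A(x_0)-f,x-x_0\rangle+\varphi(x)-\varphi(x_0)\ge0,\quad\forall x\in X.\tag{1.1}$$

The solution set $S_0$ is assumed to be nonempty.

Solutions of (1.1) can be unstable under changes of the data. Liskovets [6] therefore replaced it by the uniquely solvable problem

$$\langle A_h(x_\alpha^\tau)+\alpha U^s(x_\alpha^\tau-x_*)-f_\delta,x-x_\alpha^\tau\rangle+\varphi_\varepsilon(x)-\varphi_\varepsilon(x_\alpha^\tau)\ge0,\quad\forall x\in X.\tag{1.2}$$

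Here $\alpha>0$, $\tau=(h,\delta,\varepsilon)$, $x_*\in X$ is an initial guess, and the duality mapping $U^s$, $s\ge2$, is determined by $\langle U^s(x),x\rangle=\|x\|^s$ and $\|U^s(x)\|=\|x\|^{s-1}$. The operators $A_h$ and the real-valued convex functionals $\varphi_\varepsilon$ satisfy, for all $x,y\in X$,

$$\|A_h(x)-A(x)\|\le hg(\|x\|),\quad\|f_\delta-f\|\le\delta,\quad|\varphi_\varepsilon(x)-\varphi(x)|\le\varepsilon d(\|x\|),\tag{1.3}$$

$$|\varphi_\varepsilon(x)-\varphi_\varepsilon(y)|\le C_0\|x-y\|,\tag{1.4}$$

where $0\le g(t),d(t)\le c_0+c_1t^{s-1}$.

Rates for regularized variational inequalities were obtained by Liu and Nashed [7] and Buong [1], and in the mixed case by Buong and Thuy [2]. Thuy [10] treated (1.2) when the perturbed operators are inverse-strongly monotone and $U^s$ is uniformly monotone:

$$\langle A_h(x)-A_h(y),x-y\rangle\ge m_A\|A_h(x)-A_h(y)\|^2,\tag{1.5}$$

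$$\langle U^s(x)-U^s(y),x-y\rangle\ge m_s\|x-y\|^s,\tag{1.6}$$

for all $x,y\in X$, with fixed $m_A,m_s>0$. Put $\rho=h+\delta+\varepsilon$. Under conditions (i) and (ii) of Theorem 2.1 below, and for $\alpha\sim\rho^\eta$ with $0<\eta<1$, the main theorem of that paper [10, Theorem 2.1] states that

$$\|x_\alpha^\tau-x_0\|=O(\rho^{\mu_1}),\qquad\mu_1=\min\Big\{\frac{1-\eta}{s},\frac{\eta}{2s}\Big\}.\tag{1.7}$$

Its proof has four stages. It bounds $x_\alpha^\tau$, estimates the residual $A_h(x_\alpha^\tau)-A_h(x_0)$, substitutes this into the error inequality, and solves an inequality of the form $e^s\le ae+b$.

The closest later arguments perturb only the right-hand side. For equations in Hilbert space, Hofmann, Kaltenbacher and Resmerita [5, Theorem 5] keep the monotonicity term and cancel it against the source term by Young's inequality. Grasmair and Hildrum [3] extend this approach to Banach spaces. Both require the regularized solutions to lie in the set where the source inequality holds, which for a small ball calls for a prior convergence theorem. Plato and Hofmann [8, Theorem 4.6] treat inverse-strongly monotone variational inequalities in Hilbert space. They split off the noise, then estimate first the residual and afterwards the error.

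Our purpose is to obtain (1.7) from a single estimate. We complete a square, which is the quadratic case of the step from [5] just described. We do so at a point of the segment from $x_0$ to $x_\alpha^\tau$ that is close to $x_0$ by construction. Monotonicity along the segment, familiar from Minty's lemma, transfers the bound to $x_\alpha^\tau$. No preliminary boundedness, convergence or residual estimate is needed, and the final inequality is linear in $\|x_\alpha^\tau-x_0\|^s$. The same bound yields the finite-dimensional rate of [10, Theorem 2.4]. Section 3 contains the examples.

Below, $a\sim b$ says that $a/b$ stays between two positive constants. The letter $C$ denotes constants independent of $x,\alpha,h,\delta,\varepsilon$ and $n$.

## 2. Main result

**Theorem 2.1.** *Assume (1.3), (1.5) and (1.6), and let $x_0\in S_0$. Suppose that there are $R\in(0,\infty]$ and $\tilde\tau,M\ge0$, independent of $h$, such that*

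(i) *$A_h$ is Fréchet differentiable at $x_0$ and, for $\|y-x_0\|<R$,*

$$\|A_h(y)-A_h(x_0)-A_h'(x_0)(y-x_0)\|\le\tilde\tau\|A_h(y)-A_h(x_0)\|;\tag{2.1}$$

(ii) *$A_h'(x_0)^*z_h=U^s(x_0-x_*)$ for some $z_h\in X$ with $\|z_h\|\le M$.*

*Then, whenever $\alpha+\rho/\alpha$ is sufficiently small,*

$$\|x_\alpha^\tau-x_0\|^s\le C\Big(\alpha+\frac\rho\alpha\Big).\tag{2.2}$$

*In particular, if $\alpha\sim\rho^\eta$ with $0<\eta<1$, then as $\rho\to0$*

$$\|x_\alpha^\tau-x_0\|=O(\rho^\mu),\qquad\mu=\min\Big\{\frac{1-\eta}s,\frac\eta s\Big\}\ge\mu_1.$$

*Proof.* Write $u_0=U^s(x_0-x_*)$ and $K=(1+\tilde\tau)M$. For any $x\in X$ put

$$e=\|x-x_0\|,\qquad t=(1+e/R)^{-1},\qquad y=x_0+t(x-x_0),\qquad r=\|A_h(y)-A_h(x_0)\|.$$

Since $\|y-x_0\|<R$, conditions (i) and (ii) give $|\langle u_0,y-x_0\rangle|=|\langle A_h'(x_0)(y-x_0),z_h\rangle|\le Kr$. Monotonicity gives $\langle A_h(x)-A_h(y),x-x_0\rangle\ge0$. Hence, by (1.5),

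$$\begin{aligned}t\langle A_h(x)-A_h(x_0)+\alpha u_0,x-x_0\rangle&\ge\langle A_h(y)-A_h(x_0)+\alpha u_0,y-x_0\rangle\\&\ge m_Ar^2-\alpha Kr\ge-\frac{K^2\alpha^2}{4m_A}.\end{aligned}\tag{2.3}$$

By (1.1) and (1.3),

$$\langle A_h(x_0)-f_\delta,x-x_0\rangle+\varphi_\varepsilon(x)-\varphi_\varepsilon(x_0)\ge-[hg(\|x_0\|)+\delta]e-\varepsilon[d(\|x\|)+d(\|x_0\|)].\tag{2.4}$$

Divide (2.3) by $t$ and add (2.4). Each of $1/t$, $e$ and $d(\|x\|)$ is at most $C(1+e^s)$, so

$$L(x):=\langle A_h(x)+\alpha u_0-f_\delta,x-x_0\rangle+\varphi_\varepsilon(x)-\varphi_\varepsilon(x_0)\ge-C(\alpha^2+\rho)(1+e^s).\tag{2.5}$$

Now take $x=x_\alpha^\tau$. Testing (1.2) at $x_0$ and using (1.6) gives $L(x)\le-\alpha m_se^s$. Therefore

$$e^s\le C(\alpha+\rho/\alpha)(1+e^s),$$

and (2.2) follows as soon as $C(\alpha+\rho/\alpha)\le\frac12$. □

**Remarks.**

1. Inequality (2.1) is the tangential cone condition of [4]. Its range of validity is left implicit in [10], where it is applied at $x_\alpha^\tau$. If it is assumed on all of $X$, or only at $x_\alpha^\tau$, the proof above works with $t=1$ and $y=x$. The segment serves only to allow an arbitrarily small fixed ball. Example 3.3 shows that (1.7) can fail if the ball shrinks with $h$.

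2. The best exponent in (1.7) is $1/(3s)$, attained at $\eta=2/3$. Theorem 2.1 gives $1/(2s)$ at $\eta=1/2$.

3. The three errors can be kept apart. Once (2.2) gives $e\le1$, inequalities (2.3) and (2.4) yield $\alpha e^s\le C(\alpha^2+\varepsilon)+C(h+\delta)e$, so that
$$\|x_\alpha^\tau-x_0\|\le C\Big(\alpha+\frac\varepsilon\alpha\Big)^{1/s}+C\Big(\frac{h+\delta}\alpha\Big)^{1/(s-1)}.$$
For $s=2$, $h=\varepsilon=0$ and $\alpha\sim\delta^{2/3}$, this is the order $\delta^{1/3}$ found in [5, 8].

We turn to finite-dimensional approximations. Let $P_n$ be bounded linear projections of $X$ onto finite-dimensional subspaces $X_n$, with $P_nx\to x$ for every $x\in X$, and set

$$\gamma_n=\max\{\|x_0-P_nx_0\|,\|x_*-P_nx_*\|\}.$$

The discrete solution $x_{\alpha,n}^\tau\in X_n$ is defined by

$$\langle A_h(x_{\alpha,n}^\tau)+\alpha U^s(x_{\alpha,n}^\tau-P_nx_*)-f_\delta,x-x_{\alpha,n}^\tau\rangle+\varphi_\varepsilon(x)-\varphi_\varepsilon(x_{\alpha,n}^\tau)\ge0,\quad\forall x\in X_n.\tag{2.6}$$

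This is the scheme of [10], because $P_n$ is the identity on $X_n$.

**Theorem 2.2.** *Assume (1.4) and the hypotheses of Theorem 2.1. Whenever $\alpha+(\rho+\gamma_n)/\alpha$ is sufficiently small,*

$$\|x_{\alpha,n}^\tau-x_0\|^s\le C\Big(\alpha+\frac{\rho+\gamma_n}\alpha\Big).$$

*In particular, $\alpha\sim(\rho+\gamma_n)^\eta$ with $0<\eta<1$ gives $\|x_{\alpha,n}^\tau-x_0\|=O((\rho+\gamma_n)^\mu)$ as $\rho+\gamma_n\to0$.*

*Proof.* We may assume $\alpha,\rho,\gamma_n\le1$. Let $x=x_{\alpha,n}^\tau$, $e=\|x-x_0\|$ and

$$b=A_h(x)+\alpha u_0-f_\delta,\qquad v=U^s(x-P_nx_*)-u_0,\qquad w=(x-P_nx_*)-(x_0-x_*).$$

By (1.5), $A_h$ is Lipschitz with constant $1/m_A$, so $\|b\|\le C(1+e)$. Also $\|v\|\le C(1+e^{s-1})$, and $\langle v,w\rangle\ge m_s\|w\|^s$ by (1.6). Testing (2.6) at $P_nx_0$ gives

$$\langle b+\alpha v,x-P_nx_0\rangle+\varphi_\varepsilon(x)-\varphi_\varepsilon(P_nx_0)\le0.$$

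The vector $x-P_nx_0$ is within $\gamma_n$ of $x-x_0$ and within $2\gamma_n$ of $w$. Together with (1.4), this shows that

$$L(x)+\alpha m_s\|w\|^s\le\gamma_n\big(\|b\|+2\alpha\|v\|+C_0\big)\le C\gamma_n(1+e^s).$$

Since $e\le\|w\|+\gamma_n$ and $\gamma_n^s\le\gamma_n/\alpha$, the bound (2.5) now gives

$$e^s\le2^{s-1}(\|w\|^s+\gamma_n^s)\le C\Big(\alpha+\frac{\rho+\gamma_n}\alpha\Big)(1+e^s).$$

The term containing $e^s$ on the right is absorbed as before. □

**Remark.** The bound in [10, Theorem 2.4] is $O((\rho+\gamma_n)^{\mu_1})$ plus a power of $\gamma_n$, so it follows from Theorem 2.2. Two hypotheses made there are not needed: the Hölder continuity of $U^s$ on bounded sets and the inclusion $A_h(X_n)\subset X_n$.

## 3. Examples

Throughout this section $h=\delta=\varepsilon\to0$, $\alpha=\rho^\eta$ and $f=f_\delta=0$. The first two examples satisfy (1.3)–(1.6), (i) and (ii), with $R=\infty$ and $\tilde\tau=0$. Together they show that $\mu$ cannot be increased for any $s\ge2$ and $0<\eta<1$. In Hilbert space, the sharpness of the order $\alpha^{1/2}$ under an adjoint source condition is due to Plato, Hofmann and Mathé [9].

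**Example 3.1 (the exponent $\eta/s$).** Write a sequence in $\ell^2$ as $x=(\xi,y)$, where $\xi$ is its first entry, and let $|\cdot|$ be the Euclidean norm. Let $X$ be $\ell^2$ with the equivalent norm $(|\xi|^s+|y|^s)^{1/s}$. Then $X$ and $X^*$ are uniformly convex, and

$$U^s(x)=(|\xi|^{s-2}\xi,\ |y|^{s-2}y).$$

Condition (1.6) follows from the standard Hilbert space inequality $\langle|a|^{s-2}a-|b|^{s-2}b,a-b\rangle\ge2^{2-s}|a-b|^s$.

Take $A=A_h=I-S$, where $S$ is the right shift, and let $\varphi=\varphi_\varepsilon=0$, $x_0=0$, $x_*=(1,0)$. As $S$ is an isometry of $\ell^2$,

$$2\langle Ax,x\rangle=|Ax|^2,\tag{3.1}$$

which gives (1.5). Since $S^*x_*=0$, condition (ii) holds with $z_h=-x_*$.

The regularized solution $x=(\xi,y)$ solves $Ax+\alpha U^s(x-x_*)=0$. The first coordinate of this equation gives $0<\xi<1$ and $\xi=\alpha(1-\xi)^{s-1}$, so $\xi/\alpha\to1$. The remaining coordinates give $Ax=(\xi,-\alpha|y|^{s-2}y)$, and (3.1) becomes

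$$\alpha|y|^s\big(2+\alpha|y|^{s-2}\big)=\xi^2.$$

Thus $|y|^s/\alpha\to\frac12$, and $\|x_\alpha^\tau-x_0\|\sim\alpha^{1/s}=\rho^{\eta/s}$.

**Example 3.2 (the exponent $(1-\eta)/s$).** Let $X=\mathbb R$, $A=A_h=0$ and $x_0=x_*=z_h=0$. With $a=(\varepsilon/\alpha)^{1/s}$, put

$$\varphi(x)=\max\{-x,0\},\qquad\varphi_\varepsilon(x)=\max\{\varphi(x),\ \varepsilon(1-x/a)\}.$$

For small $\rho$ we have $\varepsilon/a\le1$, so $\varphi_\varepsilon$ is convex and $1$-Lipschitz, and $0\le\varphi_\varepsilon-\varphi\le\varepsilon$. Moreover,

$$-\alpha U^s(a)=-\varepsilon/a\in[-\varepsilon/a,0]=\partial\varphi_\varepsilon(a).$$

Hence $x_\alpha^\tau=a$, and $|x_\alpha^\tau-x_0|\sim\rho^{(1-\eta)/s}$.

**Example 3.3 (a shrinking ball in (i)).** Let $X=\mathbb R$, $s=2$, $\eta=\frac12$, $\varphi=\varphi_\varepsilon=0$, $x_0=0$, $x_*=1$, and

$$A(x)=\big(\min\{\max\{x,0\},1\}\big)^5,\qquad A_h(x)=A(x)+\max\{-h,\min\{x,h\}\}.$$

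The function $A_h$ is nondecreasing and $6$-Lipschitz, so (1.5) holds with $m_A=\frac16$. Since $A_h'(0)=1$, condition (ii) holds with $z_h=-1$, and (2.1) holds with $\tilde\tau=1$ for $|y|<h$.

The regularized solution lies in $(0,1)$ and solves $x^5+\min\{x,h\}=\alpha(1-x)$. As $h=o(\alpha)$, we get $x_\alpha^\tau\sim\alpha^{1/5}=\rho^{1/10}$, whereas $\mu_1=\frac18$. So the independence of $R$ from $h$ cannot be dropped, even for the weaker rate (1.7).
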